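# A short proof of the Atkinson–Vaidya bound for the weighted analytic center of a polytope

Claude

*Autonomous unpublished manuscript*

Consider a bounded, full dimensional polytope given by $m$ inequalities in $n$ variables, with weights between $1$ and $W$ on the inequalities. Atkinson and Vaidya showed that $O(\sqrt m\log W)$ Newton steps lead from an approximate unweighted analytic center to an approximate weighted one. We give a short, self-contained proof. Each iterate is treated as the exact center for slightly wrong weights, and the error is the ordinary Euclidean distance between two weight vectors. One chain of inequalities shows that a Newton step is feasible and squares this error, measured relative to the smallest weight. The triangle inequality then allows the weights to move.

The same induction, applied to a variant with an approximate Hessian, proves the accompanying bound of $O((m^{1.5}n+mn^2)\log W)$ exact arithmetic operations.

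## 1. Introduction

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be bounded and full dimensional, where $A$ has nonzero rows $a_1^T,\dots,a_m^T$. Boundedness forces $A$ to have rank $n$. Write $s_i(x)=a_i^Tx-b_i$ for the slacks. For a positive vector $u\in\mathbb R^m$, the barrier

$$F_u(x)=-\sum_{i=1}^m u_i\ln s_i(x)$$

is strictly convex on the interior of $P$ and tends to infinity at the boundary. Its minimizer $\omega(u)$ is the *weighted analytic center*. We write

$$G_u(x)=F_u(x)-F_u(\omega(u))$$

for the gap, and $\mathbf 1$ for the vector of ones.

Let $w$ be a vector of positive integers with largest entry $W$. Atkinson and Vaidya [2] proved that, starting from the unweighted center, one can reach a point with $G_w(x)<0.00125$ in $O(\sqrt m\log W)$ Newton steps. They also stated a bound of $O((m^{1.5}n+mn^2)\log W)$ arithmetic operations, referring to [11] for the analysis. Their algorithm reads the weights one bit at a time. The proof of its iteration bound occupies nine lemmas and nine theorems, which compare Hessians at nearby points and integrate along implicitly defined curves.

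We prove both bounds for real weights $1\le w_i\le W$, from any interior starting point with $G_{\mathbf 1}(x^0)\le0.003$. As in [2], the cost of finding $x^0$ is not counted, arithmetic is exact, and $\log W$ in an asymptotic bound is read as at least $1$.

Shorter routes than that of [2] are already known. One may quote the general theory of self-concordant functions [8], which then carries the analysis of Newton's method. The most direct arguments we know instead follow a sequence of target weights, an idea developed by Mizuno [7] and applied to weighted centers by Jansen, Roos, Terlaky and Vial [4]. These arguments are of two kinds.

The first kind is primal–dual. The closest to ours is that of Ye [12], from which we take the targets $\max(w_i,\mu)$ and the use of a Euclidean neighborhood of radius proportional to $\mu$. A primal–dual analysis maintains a second vector of variables and must keep it positive. It also needs a lower bound on the current primal–dual products, and an estimate for the componentwise product of two orthogonal directions.

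The second kind applies Newton's method to the barrier itself. It rests on the observation of Roos and Vial [10] that quadratic convergence comes from the identity $(1-h)(1+h)=1-h^2$. Weighted versions appear in [9, Part III] and in [3, Section 3.4], and the latter also absorbs a residual by perturbing the weights. Here proximity is measured in a norm that depends on the weights, so the effect of changing the weights needs an estimate of its own.

Our point is that the identity of Roos and Vial can be run directly in the fixed Euclidean norm on weights, and that both sets of extra steps then disappear. There is no dual iterate, no product estimate and no change of norm. The Newton decrement is not needed either. The whole analysis of a Newton step is inequality (4) below, followed by the bound of a 2-norm by a 1-norm. (Karrenbauer uses that last device in a primal–dual proof; see [6].) The bounds themselves are not new; our contribution is this shorter way to them.

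## 2. The algorithm

Scaling all weights by the same factor does not move the center. We may therefore regard $x^0$ as an approximate center for the weights $W\mathbf 1$, and lower each weight until it reaches its final value.

**Initialization:** Set $x=x^0$, $\mu=W$ and $\theta=1/(9\sqrt m)$.

**Step 1.** Replace $\mu$ by $\mu/(1+\theta)$, and set $u_i=\max(w_i,\mu)$ for all $i$.

**Step 2.** Take one full Newton step for $F_u$. That is, with $s_i=s_i(x)$, solve

$$\Big(\sum_i \frac{u_i}{s_i^2}\,a_ia_i^T\Big)d=\sum_i\frac{u_i}{s_i}\,a_i \tag{1}$$

and replace $x$ by $x+d$.

**Step 3.** If $\mu\le\frac14$, output $x$. Otherwise go to Step 1.

Since $\ln(1+\theta)\ge\theta/(1+\theta)\ge1/(10\sqrt m)$, the number $N$ of iterations satisfies

$$N\le\big\lceil 10\sqrt m\,\ln(4W)\big\rceil. \tag{2}$$

In the last iteration $u=w$. Up to the factor $\mu$, the targets are $\max(1,w_i/\mu)$, so they are a continuous version of the truncated binary weights of [2].

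## 3. The function $F$ and balancing weights

From now on $\|\cdot\|$ is the Euclidean norm, and products and square roots of vectors are taken componentwise.

**Definition.** A vector $v\in\mathbb R^m$ *balances* an interior point $x$ if

$$\sum_i \frac{v_i}{s_i(x)}\,a_i=0.$$

For positive $v$, this says that $\nabla F_v(x)=0$, or equivalently that $x=\omega(v)$. Two consequences of the definition will be used repeatedly. Suppose that $v$ balances $x$.

**(B1)** For every $d\in\mathbb R^n$, the vector $v$ is orthogonal to the vector of relative slack changes $h_i=a_i^Td/s_i(x)$.

**(B2)** Every interior point $z$ is balanced by the vector with entries $v_is_i(z)/s_i(x)$.

The next two lemmas translate between gaps and weights. The proof of the main theorem needs the first only at the starting point and the second only at the output. The second is an instance of weak duality.

**Lemma 1.** *Let $u>0$, let $x$ be an interior point, and put $r_i=s_i(x)/s_i(\omega(u))$. Then $ur$ balances $x$, and*

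$$\sum_i u_i(\sqrt{r_i}-1)^2\le G_u(x).$$

**Proof.** Since $u$ balances $\omega(u)$, (B2) gives the first claim, and (B1) with $d=x-\omega(u)$ gives $\sum_i u_i(r_i-1)=0$. Using $\ln t\le t-1$,

$$G_u(x)=\sum_i u_i\big(r_i-1-2\ln\sqrt{r_i}\big)\ge\sum_i u_i(\sqrt{r_i}-1)^2. \qquad\square$$

**Lemma 2.** *If $u>0$ and $v>0$, and $v$ balances $x$, then*

$$G_u(x)\le\sum_i\frac{(u_i-v_i)^2}{v_i}.$$

**Proof.** Put $t_i=s_i(\omega(u))/s_i(x)$, so that $G_u(x)=\sum_i u_i\ln t_i$. Bounding each logarithm as before,

$$u_i\ln t_i=u_i\ln\frac{v_it_i}{u_i}+u_i\ln\frac{u_i}{v_i}\le v_i(t_i-1)+\frac{(u_i-v_i)^2}{v_i}.$$

Sum over $i$. By (B1) with $d=\omega(u)-x$, we have $\sum_i v_i(t_i-1)=0$. $\square$

## 4. Taking Newton steps

The following lemma says that a Newton step squares the error in the weights.

**Lemma 3.** *Suppose that $u_i\ge\mu>0$ for all $i$, that $v$ balances $x$, and that $\|u-v\|\le\delta\mu$ with $\delta<1$. Then the Newton step (1) leads to an interior point, balanced by a vector $v^+$ with $\|u-v^+\|\le\delta^2\mu$.*

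**Proof.** Put $h_i=a_i^Td/s_i$. Equation (1) says exactly that

$$u-uh\ \text{ balances }x. \tag{3}$$

By (B1), both $u-uh$ and $v$ are orthogonal to $h$. Hence

$$\mu\|h\|^2\le\sum_i u_ih_i^2=\sum_i(u_i-v_i)h_i\le\delta\mu\|h\|. \tag{4}$$

Thus $\|h\|\le\delta<1$. The new slacks $s_i(1+h_i)$ are therefore positive. By (3) and (B2), the point $x+d$ is balanced by $v^+=u(1-h^2)$. Finally, by (4) again,

$$\|u-v^+\|=\|uh^2\|\le\sum_i u_ih_i^2\le\delta^2\mu. \qquad\square$$

We can now prove the main theorem.

**Theorem 1.** *Let $1\le w_i\le W$ for all $i$, and let $x^0$ be an interior point with $G_{\mathbf 1}(x^0)\le0.003$. All iterates of the algorithm are interior points. After at most $\lceil10\sqrt m\ln(4W)\rceil$ Newton steps it outputs a point $x$ with $G_w(x)<0.00125$. Moreover, $x=\omega(v)$ for some $v$ with $\|w-v\|\le\frac1{32}$.*

**Proof.** With $u_i=\max(w_i,\mu)$, we show that the following holds initially and after every iteration:

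$$x\text{ is interior and is balanced by some }v\text{ with }\|u-v\|\le\mu/8. \tag{5}$$

Initially $\mu=W$ and $u=W\mathbf 1$. Lemma 1, applied to the weights $\mathbf 1$, gives a vector $r$ that balances $x^0$ and has $\|\sqrt r-\mathbf 1\|\le0.06$. Then $\|r-\mathbf 1\|\le0.06\cdot2.06<\frac18$, so $v=Wr$ satisfies (5).

Suppose (5) holds, and let $\mu'$ and $u'$ be the values produced by the next Step 1. Each weight moves by at most $\mu-\mu'=\theta\mu'$, so

$$\|u'-v\|\le\frac{(1+\theta)\mu'}{8}+\sqrt m\,\theta\mu'\le\Big(\frac{10}{72}+\frac19\Big)\mu'=\frac{\mu'}4. \tag{6}$$

By Lemma 3 with $\delta=\frac14$, Step 2 restores (5).

At termination $u=w$ and $\mu\le\frac14$. Thus $\|w-v\|\le\frac1{32}$, and every $v_i$ is at least $\frac{31}{32}$. It follows that $x=\omega(v)$, and Lemma 2 gives $G_w(x)\le\frac1{992}<0.00125$. The number of steps is bounded by (2). $\square$

The vector $v$ appears only in the proof and is never computed.

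## 5. Rank-one updates and the operation count

Solving (1) afresh costs $O(mn^2)$ operations per iteration. To reduce this we use Karmarkar's device [5], as Vaidya does in [11]: a coefficient of the Hessian is left unchanged until it has drifted too far. We choose the tolerance so that the Euclidean invariant (5) survives.

Store positive numbers $D_1,\dots,D_m$ and the inverse of $M=\sum_i D_ia_ia_i^T$. In the first iteration, set $D_i=u_i/s_i^2$. Write $c_i=D_is_i(x)^2$ for the weight that $M$ in effect gives to constraint $i$ at the current point. Replace Step 2 by the following.

**Step 2′.** For each $i$ with $64(c_i-u_i)^2>\mu u_i$, reset $D_i=u_i/s_i^2$ and update $M^{-1}$. Then put $d=M^{-1}\sum_i(u_i/s_i)a_i$ and replace $x$ by $x+d$.

A reset makes $c_i=u_i$. Hence, when the step is taken,

$$|c_i-u_i|\le\tfrac18\sqrt{\mu u_i}\quad\text{for all }i. \tag{7}$$

Since $\mu\le u_i$, this implies $\frac78u_i\le c_i\le\frac98u_i$.

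**Lemma 4.** *Suppose that $u_i\ge\mu>0$ for all $i$, that $v$ balances $x$, and that $\|u-v\|\le\mu/4$. Let $d$ be the direction in Step 2′, and put $h_i=a_i^Td/s_i$ and $q=(\sum_i u_ih_i^2/\mu)^{1/2}$. Then $\|h\|\le q\le\frac27$, and $x+d$ is an interior point, balanced by a vector $v^+$ with $\|u-v^+\|\le\mu/8$.*

**Proof.** The bound $\|h\|\le q$ follows from $u_i\ge\mu$. This time $u-ch$ balances $x$, so (B1) gives

$$\tfrac78\mu q^2\le\sum_i c_ih_i^2=\sum_i(u_i-v_i)h_i\le\tfrac14\mu q.$$

Thus $q\le\frac27$ and $\sum_i c_ih_i^2\le\mu/14$. In particular $x+d$ is interior. By (B2) it is balanced by

$$v^+=(u-ch)(1+h)=u+(u-c)h-ch^2.$$

By (7), $\|(u-c)h\|\le\mu q/8\le\mu/28$. Therefore $\|u-v^+\|\le\mu/28+\mu/14<\mu/8$. $\square$

It remains to count the resets. We do this in the usual way, by tracking a sum of discrepancies (compare [1]).

**Theorem 2.** *Under the hypotheses of Theorem 1, the algorithm with Step 2′ has the same guarantees, with the steps of Step 2′ in place of Newton steps. It uses $O((m^{1.5}n+mn^2)\log W)$ arithmetic operations.*

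**Proof.** The proof of Theorem 1 applies unchanged, with Lemma 4 used after (6) in place of Lemma 3.

For the operation count, put

$$e_i=\frac{|c_i-u_i|}{\sqrt{\mu u_i}},\qquad \Phi=\sum_i e_i.$$

In the first iteration $\Phi=0$, and every reset lowers $\Phi$ by more than $\frac18$. We bound its growth from just after the resets of one iteration to just before those of the next, marking the later values with primes.

Since $c_i'=c_i(1+h_i)^2$, $c_i\le\frac98u_i$ and $|h_i|\le\frac27$, we have $|c_i'-c_i|\le3u_i|h_i|$. Also $|u_i'-u_i|\le\theta\mu\le\theta\sqrt{\mu u_i}$ and $\sqrt{\mu'u_i'}\ge\sqrt{\mu u_i}/(1+\theta)$. Consequently

$$e_i'\le(1+\theta)\Big(e_i+3|h_i|\sqrt{u_i/\mu}+\theta\Big).$$

By Cauchy–Schwarz, $\sum_i|h_i|\sqrt{u_i/\mu}\le q\sqrt m\le\frac27\sqrt m$. By (7), $\Phi\le m/8$. Summing over $i$ gives

$$\Phi'-\Phi\le\frac{\theta m}{8}+(1+\theta)\Big(\frac67\sqrt m+\theta m\Big)\le2\sqrt m.$$

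As $\Phi$ is never negative, there are at most $16\sqrt m\,N$ resets in all.

A reset changes $M$ by a matrix of rank one and keeps it positive definite. The Sherman–Morrison formula therefore updates $M^{-1}$ in $O(n^2)$ operations. Forming the first inverse costs $O(mn^2)$, and the remaining work is $O(mn)$ per iteration. The total is

$$O\big(mn^2+N(mn+\sqrt m\,n^2)\big),$$

and (2) completes the proof. $\square$

The only square root in the algorithm occurs in $\theta$. It can be avoided by rounding $\sqrt m$ up to an integer, which changes only the constant in (2).

## 6. Applications

Higher accuracy is obtained by continuing with exact Newton steps for $F_w$. Apply Lemma 3 repeatedly to the output, with $u=w$ and $\mu=1$. After $j$ further steps the error in the weights is at most $32^{-2^j}$, and Lemma 2 bounds the gap by twice the square of this number. A gap of $\varepsilon$ thus costs $O(\log\log(1/\varepsilon))$ additional steps.

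Atkinson and Vaidya also show that changing every weight by at most $1$ creates a gap of only $O(m)$ [2, Theorem 10]. This is the estimate behind their line search variant. It follows from the two lemmas of Section 3 alone.

**Theorem 3.** *Suppose that $u_i\ge1$, $u_i'>0$ and $|u_i'-u_i|\le1$ for all $i$. If $G_u(x)\le0.01$, then $G_{u'}(x)\le3m$.*

**Proof.** Take $r$ from Lemma 1 and put $v=ur$. Then $\sqrt{r_i}\ge0.9$, so $v_i\ge0.81$ and

$$\frac{(u_i-v_i)^2}{v_i}=u_i(\sqrt{r_i}-1)^2\Big(1+\frac1{\sqrt{r_i}}\Big)^2\le5u_i(\sqrt{r_i}-1)^2.$$

By Lemma 2 and then Lemma 1,

$$G_{u'}(x)\le2\sum_i\frac{1+(u_i-v_i)^2}{v_i}\le\frac{2m}{0.81}+0.1\le3m. \qquad\square$$

## 7. Conclusions

The iteration bound of Atkinson and Vaidya comes down to two facts about weight vectors. A Newton step squares the Euclidean error relative to the smallest weight. Lowering a common floor $\mu$ by $\theta\mu$ moves the target by at most $\theta\mu\sqrt m$, however large the other weights are. The operation count follows from the same invariant, once the Hessian is kept within the tolerance (7).

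The identity behind Lemma 3 depends on the slacks being affine functions of $x$. We make no claim for regions other than polytopes.
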